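# What Lies Beyond Block Identifiability? Every Ambiguity Group Is a Causal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-diagonal maps and permutations are the largest class of representation changes that preserves every causal abstraction built on learned blocks. We ask what happens when an identifiability guarantee allows more. We show that every group of homeomorphisms containing the block reparameterizations is governed by a unique preorder on the blocks. Up to a finite symmetry, its elements are triangular for this preorder, and they approximate every smooth triangular deformation. The blocks may be arbitrary connected manifolds, and the transformations need not be differentiable. For Euclidean blocks of equal size, adding any one homeomorphism to the block-identifiability class generates every diffeomorphism in the limit. The preorder also determines which individual abstractions survive, and which causal mechanisms the ambiguity can imitate.

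## 1 Introduction

An identifiability guarantee says that a representation is recovered up to a class of transformations. For block-identifiability, the class consists of invertible maps within blocks and permutations of whole blocks (Lachapelle et al., 2023). Zaghw, Brendel and Reizinger (2026) prove that block-diagonal maps followed by coordinate permutations are exactly the transformations that preserve all constructive causal abstractions on the blocks. They also observe that a map outside this class can leave a particular set of concepts intact, by mixing only information that the concepts discard.

This suggests that there might be many useful guarantees slightly weaker than block-identifiability. One could allow mixing only into nuisance directions, or only of low rank, or only by a small amount. But if "equal up to the ambiguity" is to be an equivalence relation, the allowed transformations must form a group. We therefore ask: which groups contain the block reparameterizations, and which causal abstractions survive each of them?

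Our contributions are:

1. **We classify the ambiguities beyond block-identifiability.** Each is governed by a preorder recording which blocks may leak into which. Once a leak is possible, it can be arbitrary (Theorem 1). For Euclidean blocks, this gives a complete finite list of closed groups of diffeomorphisms (Corollary 1). For identical blocks, the block-identifiability class has no intermediate enlargement (Corollary 2).

2. **We determine which abstractions survive.** Concepts remain readable from disjoint cells exactly when they have no common ancestor. Their interventions also survive exactly when no relation of the preorder crosses the boundary of a cell (Theorem 2). The ambiguity can imitate exactly the additive causal models whose edges follow the preorder (Corollary 3).

## 2 Background

**Notation.** A low-level structural causal model (SCM) $L$ has blocks $[B]=\{1,\dots,B\}$. Block $b$ takes values in $M_b$, and the state space is $M=\prod_bM_b$. We write $x_S$ for the blocks of $x$ in $S\subseteq[B]$, and $x_{-j}$ for all blocks except $j$. The variables of $L$ are the blocks, or their coordinates when $M_b=\mathbb R^{d_b}$. A hard intervention is the map that overwrites some variables by constants.

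**Definition 1 (Constructive abstraction; Beckers and Halpern, 2019; Geiger et al., 2025).** An *alignment* gives each variable $Z$ of a high-level SCM $H$ a cell $\Pi_Z$ of low-level variables and a surjective map $\pi_Z$ from cell values to values of $Z$. The cells are disjoint and need not cover all variables. The alignment induces a state map $\tau=(\pi_Z)_Z$ and a map $\omega$ on hard interventions on complete cells. The pair is a *constructive abstraction* if it is exact: $\tau(\mathrm{Solve}(L^I))=\mathrm{Solve}(H^{\omega(I)})$ for every such intervention $I$.

A bijection $T$ of $M$ conjugates the mechanisms of $L$, replaces $\tau$ by $\tau\circ T^{-1}$, and replaces $I$ by $I^T=T\circ I\circ T^{-1}$. Exactness always survives this transport (Geiger et al., 2025). The alignment may not.

**Definition 2 (Preservation).** $T$ *preserves the readout* if $\tau\circ T^{-1}$ is induced by some alignment. It *preserves the abstraction* if, in addition, the interventions $I^T$ are the corresponding hard interventions on the new cells. The new cells may depend on $T$.

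The notions differ. The four-bit map $T_+$ of Zaghw et al. preserves their XOR readout, but it turns an intervention on the first block into an operation that depends on the second.

## 3 Classifying Ambiguity Groups

### 3.1 Setup

**Assumption 1 (Continuous blocks).** Each $M_b$ is a connected smooth manifold without boundary, of dimension $d_b\ge1$. Changes of representation are homeomorphisms of $M$.

We give $\mathrm{Homeo}(M)$ the topology of uniform convergence on compact sets, in which it is a topological group (Arens, 1946). Smooth means $C^\infty$. Let $\mathcal D$ be the group of block-diagonal homeomorphisms. Let $\mathcal D_0\subseteq\mathcal D$ consist of those whose factors are reached from the identity by compactly supported smooth isotopies.

**Definition 3 (Ambiguity group).** An *ambiguity group* is a subgroup $G\le\mathrm{Homeo}(M)$ containing $\mathcal D_0$. Its closure is $\overline G$.

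To describe such a group, we track which sets of blocks keep their information.

**Definition 4 (Stable sets).** $T$ *carries* $S\subseteq[B]$ to $S'\subseteq[B]$ if, for all $x,x'\in M$,
$$x_S=x'_S\iff T(x)_{S'}=T(x')_{S'}.$$
A set is *stable* for $G$ if every $T\in G$ carries it to some set.

The set $S'$ is unique. Carrying preserves inclusions in both directions. It also preserves the total dimension $\sum_{b\in S}d_b$, because corresponding fibers are homeomorphic.

Let $\preceq$ be a preorder on $[B]$, that is, a reflexive and transitive relation. Write $\mathrm{An}(R)=\{i:i\preceq j\text{ for some }j\in R\}$, and call $S$ *ancestral* if $\mathrm{An}(S)=S$.

**Definition 5 (The groups of a preorder).**

- $\mathcal U_\preceq$ consists of the *triangular* homeomorphisms, which carry each ancestral set to itself. Equivalently, block $b$ of both $T(x)$ and $T^{-1}(x)$ depends only on $x_{\mathrm{An}(b)}$.
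- $\mathcal S_\preceq$ consists of the endpoints of smooth isotopies that start at the identity and stay in $\mathcal U_\preceq$.
- $\mathcal N_\preceq$ consists of the homeomorphisms that carry each ancestral set to an ancestral set.

The group $\mathcal U_\preceq$ is the kernel of the action of $\mathcal N_\preceq$ on ancestral sets, so it has finite index.

### 3.2 The Order of an Ambiguity Group

**Theorem 1 (Classification of ambiguity groups).** *Under Assumption 1, for every ambiguity group $G$ there is exactly one preorder $\preceq$ such that*
$$\mathcal S_\preceq\subseteq\overline G\subseteq\mathcal N_\preceq .$$
*Its ancestral sets are the stable sets of $G$. Every preorder occurs.*

The proof is given in Appendices A.1 and A.2. The preorder can be read from generators of $G$: its ancestral sets form the largest family of sets that every generator permutes.

The main difficulty is that a homeomorphism cannot be linearized. We instead turn a single leak into a switch that moves one block conditionally on another. By continuity, such a switch must have a transition region where its behavior is unknown. We confine its effect there to a small ball, and combine many switches so that each state meets few transition regions.

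For Euclidean blocks, the result can be made explicit. Call the classes of the relation "$i\preceq j$ and $j\preceq i$" *clusters*. Each permutation of clusters that preserves their order and dimensions defines a coordinate permutation, which keeps the coordinates of each cluster in sequence. These form a finite group $\Gamma_\preceq$.

**Corollary 1 (Complete list).** *Let $M_b=\mathbb R^{d_b}$ for all $b$.*

*(a) Every $T\in\overline G$ has the form $\sigma\circ U$ with $\sigma\in\Gamma_\preceq$ and $U\in\mathcal U_\preceq$.*

*(b) The subgroups of $\mathrm{Diff}(M)$ that contain all block-diagonal diffeomorphisms and are relatively closed under locally uniform convergence are exactly*
$$\Gamma\ltimes\bigl(\mathcal U_\preceq\cap\mathrm{Diff}(M)\bigr),\qquad \preceq\text{ a preorder},\quad\Gamma\le\Gamma_\preceq .$$

For two blocks of equal size, there are five such groups: the block-diagonal maps with or without the swap, the two triangular groups, and all diffeomorphisms.

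**Corollary 2 (No intermediate guarantee).** *Let all blocks be the same manifold $N$, and let $\mathcal W$ be generated by $\mathcal D$ and the block permutations. For any homeomorphism $T\notin\mathcal W$, the closure of $\langle\mathcal W,T\rangle$ contains every diffeomorphism smoothly isotopic to the identity. If $N=\mathbb R^k$, it contains every diffeomorphism.*

The case $N=\mathbb R$ is the usual ambiguity of nonlinear independent component analysis.

### 3.3 The Abstractions That Survive

Consider a constructive abstraction whose cells are sets of blocks, and whose cell maps are nonconstant continuous maps into Hausdorff spaces. Let $R_Z\subseteq\Pi_Z$ be the set of blocks on which $\pi_Z$ actually depends.

**Theorem 2 (Survival of one abstraction).** *Let $G$ be an ambiguity group with preorder $\preceq$.*

*(a) Every $T\in G$ preserves the readout if and only if the sets $\mathrm{An}(R_Z)$ are pairwise disjoint.*

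*(b) Every $T\in G$ preserves the abstraction if and only if each cell $\Pi_Z$ and its complement are ancestral.*

The proof is given in Appendix A.3. When each block is the cell of one concept, as in Zaghw et al., both conditions say that $\preceq$ is equality. Their converse uses the identity abstraction, which retains all information. For groups, the readout of any single abstraction of this kind already forces the block form, however much it discards.

The preorder also has a causal meaning. Consider an acyclic additive model $x_b=f_b(x_{\mathrm{Pa}(b)})+n_b$ on Euclidean blocks, where each $f_b$ is continuous and depends on all its listed parents. Let $\Phi:n\mapsto x$ be its solution map.

**Corollary 3 (Imitated mechanisms).** *$\Phi\in\overline G$ if and only if $a\preceq b$ whenever $a\in\mathrm{Pa}(b)$.*

**Implication for steering.** In the representation $y=\Phi^{-1}(x)$, adding a vector to block $a$ changes $x$ exactly as a shift intervention in the additive model would. An ambiguity group therefore allows representations whose steering effects approximate any additive mechanisms along its preorder, even when the true blocks do not influence one another.

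## 4 Examples

**A leak into a nuisance direction.** Take the blocks $(s_1,u_1)$ and $(s_2,u_2)$ with concepts $s_1,s_2$, as in the experiment of Zaghw et al. Let
$$T(s_1,u_1,s_2,u_2)=(s_1,\ u_1+\psi(s_2),\ s_2,\ u_2),$$
where $\psi$ is continuous and nonconstant. It may be tiny and nowhere differentiable. This map changes neither concept. It carries $\{2\}$ to itself and $\{1\}$ to no set, so the preorder of $\langle\mathcal D,T\rangle$ has $2\preceq1$. The closure therefore contains $s_1\mapsto s_1+f(s_2,u_2)$ for every continuous $f$. If the blocks may also be swapped, it contains every diffeomorphism of $\mathbb R^4$.

**A shared ancestor.** Take three blocks whose only nontrivial relations are $1\preceq2$ and $1\preceq3$. An abstraction with a single concept, on block 1, keeps its readout but not its interventions. An abstraction with one concept on block 2 and another on block 3 loses even its readout, although neither block leaks into the other.

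## 5 Related Works

**Partial identifiability.** Triangular ambiguities arise under specific modeling assumptions, as in the graph-preserving maps of Lachapelle et al. (2026) and the mixing with dominating nodes of Jin and Syrgkanis (2023). Squires and Ravikumar (2026) formulate identifiability through groups of transition maps. Theorem 1 is a converse to results of the first kind: once block reparameterizations are allowed, no other pattern of ambiguity is possible, up to closure and finite symmetry.

**Intermediate groups.** Our statement is modeled on Borevich's (1976) theorem. Over a sufficiently large field, a matrix group containing the diagonal matrices lies between the group of a preorder and its normalizer. Discrete counterparts of $\mathcal U_\preceq$ are the generalized wreath products of Bailey et al. (1983). Corollary 2 parallels the universality of one entangling quantum gate together with local gates (Brylinski and Brylinski, 2002).

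**Closed groups of homeomorphisms.** Giblin and Markovic (2006) classify the closed transitive groups on the circle that contain a nontrivial path. Le Roux (2012) proves that the measure-preserving group is maximal. Kwakkel and Tal (2013) pose the classification problem for surfaces and list the product and skew-product groups of the torus as examples. We know of no earlier classification of the groups above a product group.

**Universal approximation and proof techniques.** Teshima et al. (2020) and Ishikawa et al. (2023) approximate diffeomorphisms using expressive layers together with all invertible affine maps. In Corollary 2, the only mixing layers are one arbitrary homeomorphism and its inverse. Our proof borrows shifted covers from Kolmogorov (1957) and Ostrand (1965), and shifted Voronoi cells from Miller et al. (2013). It also uses small-support conjugation (Epstein, 1970) and the bracket method of geometric control (Agrachev and Caponigro, 2009).

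## 6 Discussion

**Limitations.** Theorem 1 places $\overline G$ between two groups. It does not decide which elements of $\mathcal N_\preceq\setminus\mathcal S_\preceq$ belong to $\overline G$. Corollary 1 settles this only for Euclidean blocks and smooth groups. The results describe what a guarantee permits, which a particular training procedure need not realize.

The hypotheses cannot simply be dropped. Every bijection of $\{0,1\}^2$ is affine over $\mathbb F_2$, so $T_+$ and the blockwise bijections generate only affine maps. They mix the blocks but omit the triangular map $x_1\mapsto x_1\oplus x_3x_4$. If only affine reparameterizations are required, the maps $(x_1,x_2)\mapsto(ax_1+b,\ cx_2+P(x_1))$ with $ac\neq0$ and $\deg P\le n$ give a different closed group for every $n$.

**Future work.** It remains to classify the groups above the block-affine maps, and to bound the number of compositions needed to amplify a given leak.

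**Conclusion.** A group of ambiguities that allows block reparameterizations can restrict which blocks leak into which, but it cannot restrict the size or form of a leak. The resulting preorder decides which causal abstractions keep their meaning.

## A Proofs

The homeomorphisms that carry a given $S$ to a given $S'$ form a closed set. Hence $G$ and $\overline G$ have the same stable sets, and **in A.1 and A.2 we assume that $G$ is closed**. We fix a complete Riemannian metric on each block. A map of one block is extended to $M$ by the identity on the others.

We use one standard fact. Compactly supported isotopies of a connected manifold have open orbits on tuples of distinct points, so these orbits are the components of the space of such tuples. In dimension at least two there is one orbit. On the line or circle, orbits are determined by linear or cyclic order.

### A.1 One leak generates all controlled flows

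For $i\ne j$, write $i\to j$ if there are $h\in G$ and states $p,q$ differing only in block $i$ such that
$$h(x)_j=x_j\text{ for all }x\text{ near }p,\qquad h(q)_j\ne q_j .$$
A *controlled flow from $i$ to $j$* is a map
$$F(x)=\bigl(x_{-j},\ \phi_{f(x_i)}(x_j)\bigr).$$
Here $f$ is a smooth function on $M_i$, and $\phi$ is the flow of a smooth vector field $v$ compactly supported in a chart $\mathbb R^{d_j}\subseteq M_j$.

**Proposition 1.** *If $i\to j$, then $G$ contains every controlled flow from $i$ to $j$.*

We first construct the covers used in the proof.

**Lemma 1 (Shifted cells).** *Let $N$ be a connected complete Riemannian manifold, $C\subseteq N$ a nonempty compact set, and $\eta>0$ sufficiently small. There is an $r$ such that, for every $m$, there are $m$ finite families of compact sets with the following properties.*

*(i) The sets in each family are disjoint, meet $C$, and have diameter at most $4\eta$.*

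*(ii) Each point of $C$ is covered by all but at most $r$ of the families.*

*(iii) Let $A_+,A_-\subseteq N$ be disjoint nonempty open sets. Each family can be ordered as $K_1,\dots,K_s$ so that, for each $t$, a compactly supported isotopy moves $K_t,\dots,K_s$ into $A_+$ and the other sets into $A_-$.*

*Proof.* Take $2\eta$ below the injectivity radius on $C$. Choose distinct points $a_1,\dots,a_n\in C$ whose $\eta$-balls cover $C$. Put $\gamma=\eta/(2mn)$ and $\rho_{l,e}(x)=d(x,a_e)+2\gamma le$ for $l\le m$ and $e\le n$. The $l$-th family consists of the nonempty sets
$$K_{l,e}=\{x:\ d(x,a_e)\le2\eta,\ \ \rho_{l,e}(x)+\gamma\le\rho_{l,e'}(x)\text{ for all }e'\ne e\}.$$
These are compact and disjoint. Moving along a minimizing geodesic toward $a_e$ decreases $\rho_{l,e}$ at least as much as any $\rho_{l,e'}$. So $K_{l,e}$ contains $a_e$ and is star-shaped in normal coordinates about it. This gives (i).

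Suppose that family $l$ misses $x\in C$, and let $e$ minimize $\rho_{l,e}(x)$. The minimum is at most $2\eta$, so $|\rho_{l,e}(x)-\rho_{l,e'}(x)|<\gamma$ for some $e'\neq e$. For a fixed pair $e,e'$, this difference changes by at least $2\gamma$ when $l$ changes. Each pair therefore accounts for at most one $l$, and (ii) holds with $r=n^2$.

For (iii), use normal coordinates $\xi$ and a cutoff $\chi$ equal to one on $K_{l,e}$. The flow of $-\chi(\xi)\xi$ shrinks $K_{l,e}$ into any neighborhood of $a_e$. Within a family, the cutoffs can have disjoint supports. It remains to move the centers, which the standard fact allows. On the circle we list them in cyclic order. On the line we list them in the direction from an interval of $A_-$ to an interval of $A_+$. ∎

*Proof of Proposition 1.* Write states as $(u,w)$ with $u=x_{-j}$ and $w=x_j$.

*Step 1: set-valued limits.* Call a set-valued map $Q$ on $M$ *attainable* if there are $g_n\in G$ with the following property. Whenever $x^n\to x$, every subsequence of $g_n(x^n)$ has a further subsequence converging to a point of $Q(x)$.

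Elements of $G$ are attainable. Compositions of attainable maps are attainable, by extracting subsequences twice. Suppose also that $F$ is continuous, and that $Q(x)$ lies within distance $\varepsilon$ of $F(x)$ for all $x$ in a compact set. A subsequence argument then shows that, for large $n$, $g_n$ is within $2\varepsilon$ of $F$ on that set.

Let $\Delta$ be a closed round ball in a chart of $M_j$. A *$\Delta$-gate* is an attainable $Q$ such that
$$Q(u,w)=\{(u,w)\}\ \text{ for }w\notin\Delta,\qquad Q(u,w)\subseteq\{u\}\times\Delta\ \text{ for }w\in\Delta .$$
It *applies $\psi$ at $u$* if $Q(u,w)=\{(u,\psi(w))\}$ for all $w$. The $\Delta$-gates are closed under composition, and under conjugation by elements of $\mathcal D_0$ that act on blocks other than $j$.

*Step 2: one gate.* Let $h,p,q$ witness $i\to j$, and put $o=p_j=q_j$. By continuity, there are disjoint open sets $A_+\ni p_i$ and $A_-\ni q_i$, open sets $A_k\ni p_k$ for $k\ne i,j$, and an open set $W\ni o$ with the following property. Writing $U_\pm=A_\pm\times\prod_kA_k$,
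$$h(u,w)_j=w\ \text{ on }U_+\times W,\qquad h(u,w)_j\notin W\ \text{ on }U_-\times W .$$
Conjugating $h$ by an element of $\mathcal D_0$ on block $j$ moves $o$ to any point of $M_j$ without changing $U_\pm$.

We claim that for every ball $\Delta$, and every $\psi\in\mathcal D_0$ acting on block $j$ with support in $\Delta$, *there is a $\Delta$-gate that applies $\psi$ on $U_+$ and the identity on $U_-$.*

Normalize the chart so that $\Delta$ is the unit ball, and move $o$ to its center $0$. Choose a smooth function $\varrho$ that vanishes on $[0,1]$, increases strictly on $[1,\infty)$, and equals the identity on $[2,\infty)$. Define
$$\kappa(w)=\varrho(|w|)\frac{w}{|w|},\qquad \kappa_n=\Bigl(1-\frac1n\Bigr)\kappa+\frac1n\,\mathrm{id},$$
with $\kappa(0)=0$, and extend both by the identity outside the chart. Then $\kappa_n\in\mathcal D_0$, $\kappa_n\to\kappa$ uniformly, and the only nontrivial fiber of $\kappa$ is $\Delta$. The map $\psi_n=\kappa_n\psi\kappa_n^{-1}$ is supported in $\Delta/n$, so it tends to the identity. Put
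$$g_n=\kappa_n^{-1}\,h^{-1}\,\psi_n\,h\,\kappa_n\in G .$$

Let $(u^n,w^n)\to(u,w)$ and write $g_n(u^n,w^n)=(\hat u^n,\hat w^n)$. Then
$$h(\hat u^n,\kappa_n\hat w^n)=\psi_n\,h(u^n,\kappa_nw^n).\tag{1}$$
The right side tends to $h(u,\kappa w)$. Hence $\hat u^n\to u$ and $\kappa_n\hat w^n\to\kappa w$. Every $\kappa_n$ is the identity outside $2\Delta$, so the sequence $\hat w^n$ is relatively compact. Each accumulation point $\hat w$ satisfies $\kappa\hat w=\kappa w$. Thus $\hat w=w$ if $w\notin\Delta$, and $\hat w\in\Delta$ otherwise. This is the gate property.

Now let $w\in\Delta$, so that $\kappa w=o$.

- If $u\in U_+$, both arguments of $h$ in (1) eventually lie in $U_+\times W$. Block $j$ of (1) then reads $\kappa_n\hat w^n=\psi_n\kappa_nw^n$, so $\hat w^n=\psi(w^n)$.
- If $u\in U_-$, block $j$ of $h(u^n,\kappa_nw^n)$ eventually lies outside $W$, while $\psi_n$ is eventually supported in $W$. So $g_n$ fixes $(u^n,w^n)$.

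This proves the claim.

*Step 3: many gates.* Fix a controlled flow $F$ with data $f,v,\phi$, a compact set $C=\prod_{k\ne j}C_k$, and $\varepsilon>0$. Choose $\eta$ so that $|f(a)-f(a')|\le\varepsilon$ whenever $a,a'\in C_i$ are within distance $4\eta$. Apply Lemma 1 to every $C_k$, decreasing $\eta$ if needed, and let $r$ be the sum of the resulting constants.

Let $\delta\in(0,1)$. In the chart, cover the support of $v$ by the interiors of finitely many balls $\Delta_\alpha$ of radius $\delta$, centered on the lattice $(\delta/\sqrt{d_j})\mathbb Z^{d_j}$. Coloring the lattice periodically splits the balls into $c$ classes of disjoint balls, where $c$ depends only on $d_j$. By a partition of unity, write $v=\sum_\alpha v_\alpha$ with $v_\alpha$ supported in the interior of $\Delta_\alpha$. Let $\phi^\alpha$ be the flow of $v_\alpha$.

Fix $m$ and $l\le m$. Order the $l$-th family in $M_i$ as $K_1,\dots,K_s$ according to (iii). Let $f_t$ be the value of $f$ at a point of $K_t\cap C_i$, and put $f_0=0$. Let $P_l$ be the product, over $k\ne i,j$, of the unions of the $l$-th families in $M_k$. By (iii) with $t=1$, each of these unions can be moved into $A_k$.

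Conjugating the gate of Step 2 therefore gives, for each $t$ and $\alpha$, a $\Delta_\alpha$-gate that applies
$$\phi^\alpha_{(f_t-f_{t-1})/m}\ \text{ on }\ (K_t\cup\dots\cup K_s)\times P_l,\qquad \mathrm{id}\ \text{ on }\ (K_1\cup\dots\cup K_{t-1})\times P_l .$$
Their composition over $t$ is a $\Delta_\alpha$-gate that applies $\phi^\alpha_{f_t/m}$ on $K_t\times P_l$ for every $t$. Compose these gates over $\alpha$, one color class at a time, to obtain $Q_l$. Set $Q=Q_m\circ\dots\circ Q_1$.

*Step 4: the error.* Both $Q$ and $F$ leave $u$ unchanged. They move $w$ only within a fixed compact ball of the chart, so we may measure errors in the chart. Let $\beta=\max_{C_i}|f|$, and let $\Lambda$ be a Lipschitz constant of $v$. Fix $u\in C$ and put $\lambda=f(u_i)$.

For all but at most $r$ indices $l$, the point $u$ lies in some $K_t\times P_l$. Then $Q_l$ sends $w$ to $w+f_tv(w)/m+O_\delta(m^{-2})$, with a constant independent of $u,w,l,m$. This differs from $\phi_{\lambda/m}(w)$ by at most $\varepsilon\|v\|_\infty/m+O_\delta(m^{-2})$.

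For each remaining index, every color class moves $w$ by at most $2\delta$. So $Q_l$ differs from $\phi_{\lambda/m}$ by at most $2c\delta+\beta\|v\|_\infty/m$.

The map $\phi_{\lambda/m}$ is $e^{\Lambda\beta/m}$-Lipschitz. Summing the errors, every point of $Q(u,w)$ lies within
$$e^{\Lambda\beta}\Bigl(\varepsilon\|v\|_\infty+O_\delta(1/m)+2rc\delta+r\beta\|v\|_\infty/m\Bigr)$$
of $F(u,w)$. The constant $r$ depends on $\varepsilon$ but not on $\delta$ or $m$. Choosing $\varepsilon$, then $\delta$, then $m$ makes the bound arbitrarily small. By Step 1, $F$ is a locally uniform limit of elements of $G$. ∎

### A.2 Classification of ambiguity groups

*Proof of Theorem 1.*

*Step 1: the preorder.* Put $i\preceq j$ if $i=j$ or $i\to j$. Suppose $i\to j\to k$ with $i\neq k$. Take controlled flows $F$ from $i$ to $j$ and $F'$ from $j$ to $k$, with data $(f,\phi)$ and $(f',\phi')$. By Proposition 1, $h=F'^{-1}F^{-1}F'F$ lies in $G$, and
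$$h(x)_k=\phi'_{\theta(x)}(x_k),\qquad\theta(x)=f'\bigl(\phi_{f(x_i)}(x_j)\bigr)-f'(x_j).$$
Let $p,q$ differ only in block $i$. Choose the data so that $f$ vanishes near $p_i$, $\theta(q)=1$, and $\phi'_1(q_k)\ne q_k$. Then $h$ witnesses $i\to k$, so $\preceq$ is transitive.

*Step 2: velocities available in $G$.* Embed each block as a closed submanifold of a Euclidean space. Let $\mathfrak g$ be the set of smooth vector fields $V$ on $M$ such that, for every compact $C$,
$$\inf_{g\in G}\ \sup_{x\in C}|g(x)-x-tV(x)|=o(t)\qquad(t\downarrow0).$$
Composing two such maps shows that $\mathfrak g$ is closed under sums. It also contains every smooth field that is a locally uniform limit of its members.

We claim that if a smooth isotopy $T_t$ starts at the identity and has all its velocity fields $V_t$ in $\mathfrak g$, then $T_1\in G$. Fix a compact set $C$, a compact neighborhood $C'$ of $\bigcup_tT_t(C)$, and a Lipschitz constant $\Lambda$ for all $V_t$ on $C'$. Given $\varepsilon>0$, finitely many of the fields $V_t$ approximate all the others within $\varepsilon$ on $C'$. So for all large $m$ there are $g_0,\dots,g_{m-1}\in G$ with
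$$|g_l(x)-x-V_{l/m}(x)/m|\le2\varepsilon/m\quad\text{on }C'.$$
For $x\in C$, the errors $e_l=|g_{l-1}\cdots g_0(x)-T_{l/m}(x)|$ satisfy
$$e_{l+1}\le(1+\Lambda/m)\,e_l+2\varepsilon/m+O(m^{-2})$$
while the iterates stay in $C'$. For small $\varepsilon$ and large $m$, induction shows that they do stay there, and that $e_m\le e^\Lambda(2\varepsilon+O(1/m))$. This proves the claim.

*Step 3: $\mathcal S_\preceq\subseteq G$.* Fix $j$. Let $\mathcal F$ be the set of smooth functions $f(x_{-j})$ such that $fv\in\mathfrak g$ for every compactly supported smooth field $v$ on $M_j$. This is a linear space containing the constants. By Proposition 1 and a partition of unity on $M_j$, it contains every smooth function of $x_i$ when $i\to j$.

Let $f,f'\in\mathcal F$. The fields $fv$ and $f'v'$ are complete, so their flows lie in $G$ by Step 2. The commutator of these flows at time $\sqrt t$, taken in the appropriate order, is $x+t\,ff'[v,v'](x)+O(t^{3/2})$ locally uniformly. Hence $ff'[v,v']\in\mathfrak g$.

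Every compactly supported field on $M_j$ is a finite sum of such brackets. Indeed, in a chart with coordinates $w_e$, take a cutoff $\chi$ equal to one near the support of a function $a$. Then
$$2a\,\partial_e=[\chi\partial_e,\ w_ea\,\partial_e]-[\chi w_e\partial_e,\ a\,\partial_e].$$
So $\mathcal F$ is an algebra. By the Stone–Weierstrass theorem, it contains every smooth function of $z=x_{\mathrm{An}(j)\setminus\{j\}}$.

Now let $V(z,x_j)$ be a smooth field tangent to block $j$. On a compact set, it is uniformly approximated by finite sums $\sum_a f_a(z)\,\chi(x_j)V(z_a,x_j)$. Here $(f_a)$ is a fine partition of unity, $z_a$ lies in the support of $f_a$, and $\chi$ is a cutoff. Hence $V\in\mathfrak g$.

For a smooth isotopy in $\mathcal U_\preceq$, block $j$ of the velocity $(\partial_tT_t)\circ T_t^{-1}$ depends only on $x_{\mathrm{An}(j)}$. The velocity is therefore a sum of fields of the kind just treated, and Step 2 gives $\mathcal S_\preceq\subseteq G$.

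*Step 4: ancestral sets are stable.* Let $S$ be ancestral. We first show that, for $h\in G$,
$$h=\mathrm{id}\text{ near }p\ \text{ and }\ q_S=p_S\quad\Longrightarrow\quad h(q)_S=q_S.\tag{2}$$
Fix $j\in S$, and let $O$ be the interior of $\{x:h(x)_j=x_j\}$. If $i\notin S$, then $i\to j$ fails. So every state obtained from a point of $O$ by changing block $i$ satisfies $h(x)_j=x_j$. These states form an open set, and hence lie in $O$. Starting at $p\in O$ and changing the blocks outside $S$ one at a time gives $q\in O$. This proves (2).

Fix $T\in G$. For a value $z$ of $x_S$, put $E_z=T(\{x:x_S=z\})$. Let $J(z)$ be the set of blocks that are nonconstant on $E_z$. Take $b\in J(z)$ and $y\in E_z$, and choose $y'\in E_z$ with $y'_b\ne y_b$.

Let $\psi\in\mathcal D_0$ act on block $b$ and equal the identity near $y'_b$. Then $h=T^{-1}\psi T$ is the identity near $T^{-1}(y')$. Applying (2) with $q=T^{-1}(y)$ gives $\psi(y)\in E_z$. Such maps $\psi$ move $y_b$ to every nearby point. Therefore $\{w\in M_b:(y_{-b},w)\in E_z\}$ is open. It is also closed and nonempty, so it is all of $M_b$.

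It follows that $E_z$ is obtained by fixing the blocks outside $J(z)$ and letting those in $J(z)$ vary freely. Invariance of dimension gives
$$\sum_{b\in J(z)}d_b=\sum_{b\notin S}d_b .$$
Being nonconstant on $E_z$ is an open condition in $z$, so $J(z')\supseteq J(z)$ for $z'$ near $z$. The dimension identity forces equality. By connectedness, $J(z)=J$ is constant, and $T$ carries $S$ to $[B]\setminus J$.

*Step 5: conclusion.* The group $G$ permutes its finitely many stable sets. A controlled flow from $i$ to $j$, with $i\to j$, has roots of every order in $G$, obtained by rescaling $f$. It therefore carries each stable set to itself. If a stable set contained $j$ but not $i$, a controlled flow that depends nontrivially on $x_i$ would violate this. So stable sets are ancestral. Together with Step 4, the two families coincide, and $G\subseteq\mathcal N_\preceq$.

Suppose another preorder satisfies both inclusions. The upper inclusion makes its ancestral sets stable. The lower inclusion supplies its controlled flows, so the same argument makes all stable sets ancestral for it. A preorder is determined by its ancestral sets, which proves uniqueness. Finally, the closed group $\mathcal U_\preceq$ realizes any given $\preceq$. ∎

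### A.3 Survival of one abstraction

*Proof of Theorem 2.* Each $T\in G$ induces an automorphism $\alpha_T$ of the lattice of ancestral sets. In particular, $\alpha_T$ preserves disjointness and complements.

*(a), sufficiency.* The value of $Z$ at $T^{-1}(y)$ is determined by the blocks of $y$ in $\alpha_T(\mathrm{An}(R_Z))$. These sets are disjoint, so they serve as the new cells.

*(a), necessity.* Suppose $i\preceq j\in R_Z$ and $i\preceq j'\in R_{Z'}$ with $Z\ne Z'$. Since $R_Z$ and $R_{Z'}$ are disjoint, we may assume $i\notin R_{Z'}$. If $i\in R_Z$, take $j=i$. Choose $x,w,w'$ such that replacing $x_j$ by $w$ changes $Z$, and replacing $x_{j'}$ by $w'$ changes $Z'$.

Choose $u,u'\in M_i$ differing in a single variable. Put $y=(x_{-i},u)$ and $y'=(x_{-i},u')$. We construct $g\in\overline G$ such that both concepts differ between $g(y)$ and $g(y')$.

Use controlled flows from $i$ with $f(u)=0$ and $f(u')=1$. These fix $y$. Since the blocks are connected, finitely many of them move block $j'$ of $y'$ to $w'$.

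- If $j\ne i$, further controlled flows move block $j$ of $y'$ to $w$.
- If $j=i$, follow instead with an element of $\mathcal D_0$ on block $i$ that sends the unordered pair $\{u,u'\}$ to $\{x_i,w\}$.

In both cases we obtain the required $g$. The two inequalities are open conditions on $g$, so they also hold for some $g\in G$. For $T=g^{-1}$, both concepts depend on the same variable, and no alignment induces $\tau\circ T^{-1}$.

*(b), sufficiency.* For each cell, $T$ carries $\Pi_Z$ and its complement to complementary sets. So $T=T'_Z\times T''_Z$ with respect to these splittings. Setting $\Pi_Z$ to $c$ is transported to setting $\alpha_T(\Pi_Z)$ to $T'_Z(c)$. The new cell map $\pi_Z\circ(T'_Z)^{-1}$ sends this value to $\pi_Z(c)$. Interventions on several cells follow by composition.

*(b), necessity.* Suppose $i\preceq j$ and exactly one of $i,j$ lies in $\Pi_Z$. Let $I$ set $\Pi_Z$ to $c$, and let $F\in\overline G$ be a controlled flow from $i$ to $j$. Then
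$$I^F(y)_j=\begin{cases}\phi_{f(y_i)}(c_j)&\text{if }j\in\Pi_Z,\\[2pt] \phi_{f(c_i)-f(y_i)}(y_j)&\text{if }i\in\Pi_Z.\end{cases}$$
For suitable $f$ and $\phi$, this depends on $y_i$. Such dependence is an open condition on $F$, so it also holds for some $T\in G$. In a hard intervention, output block $j$ never depends on input block $i\neq j$. Hence $I^T$ is not a hard intervention. ∎

### A.4 Corollaries

*Proof of Corollary 1.* (a) The map $\alpha_T$ permutes the nonempty ancestral sets that are not unions of two smaller ancestral sets. These are the sets $\mathrm{An}(c)$ for clusters $c$. So $\alpha_T$ is induced by an order automorphism of the clusters. It preserves the dimensions of $\mathrm{An}(c)$ and $\mathrm{An}(c)\setminus c$, and hence that of $c$. For the corresponding $\sigma\in\Gamma_\preceq$, the map $\sigma^{-1}T$ carries every ancestral set to itself.

(b) The listed groups are relatively closed, being finite unions of relatively closed sets. Conversely, let $G$ be a group as in the statement. By Theorem 1, it contains $\mathcal S_\preceq$.

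Let $U$ be a triangular diffeomorphism. After composing with a translation and coordinate reflections, which lie in $G$, we may assume that $U(0)=0$ and that each diagonal cluster block of $DU(0)$ has positive determinant. The maps $U(tx)/t$ form a smooth triangular isotopy from $DU(0)$ to $U$. We join $DU(0)$ to the identity by scaling its entries between distinct clusters to zero, and then using the connectedness of $GL^+$ on each cluster. Hence $U\in G$. By (a), $G$ has the stated form with $\Gamma=G\cap\Gamma_\preceq$. ∎

*Proof of Corollary 2.* The ancestral sets are closed under block permutations and intersections. If one of them is nonempty and proper, then every singleton is ancestral. In that case $T$ carries singletons to singletons, so $T\in\mathcal W$, a contradiction.

Thus $i\preceq j$ for all $i,j$, and Theorem 1 gives the first claim. Every diffeomorphism of a Euclidean space is smoothly isotopic to the identity after at most one reflection, which gives the second. ∎

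*Proof of Corollary 3.* Suppose all edges follow $\preceq$. The map $\Phi$ is the composition, in topological order, of the shears $x_b\mapsto x_b+f_b(x_{\mathrm{Pa}(b)})$. Smoothing $f_b$ shows that each shear is a locally uniform limit of elements of $\mathcal S_\preceq$. Hence $\Phi\in\overline G$.

Conversely, let $\Phi\in\overline G$, and let $\Phi^{-1}$ carry an ancestral set $S$ to $S'$. The function $\Phi^{-1}(x)_b=x_b-f_b(x_{\mathrm{Pa}(b)})$ depends on block $b$ and on each of its parents. So $b\in S'$ implies $\{b\}\cup\mathrm{Pa}(b)\subseteq S$. In particular $S'\subseteq S$, and equality of dimensions gives $S'=S$. Taking $S=\mathrm{An}(b)$ yields $\mathrm{Pa}(b)\subseteq\mathrm{An}(b)$. ∎
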